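# The Inverse-Square Law for Noise, Relative to a Random Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decatur, Goldreich and Ron used one-way functions to build concept classes whose computational sample complexity exceeds the information-theoretic one by an almost arbitrary function of the dimension and the accuracy. At noise rate $\frac12-\gamma\ge\frac14$, however, both complexities of their classes are proportional to $1/\gamma^2$. We show that relativizing techniques cannot change this exponent in either direction.

Relative to a random oracle and a PSPACE oracle, suppose a class is efficiently learnable under the uniform distribution from $m$ examples, at a noise rate $\frac12-\gamma$ bounded away from zero. Then it is efficiently learnable, with four times the error, from $n^\alpha(\gamma/\gamma')^2m$ examples at noise rate $\frac12-\gamma'$. Here $\alpha>0$ is any constant, and $\gamma$, $\gamma'$ and the error are at least $1/\mathrm{poly}(n)$.

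The same argument limits computational wire-tap coding. If the receiver has a binary symmetric channel and the eavesdropper an erasure channel, then a black-box construction from one-way functions can exceed the Csiszár–Körner threshold by at most a logarithmic factor.

KEYWORDS: Computational Learning Theory, Classification Noise, Black-Box Separations, Wire-Tap Channel, Hypercontractivity.

## 1 Introduction

PERSPECTIVE AND MOTIVATION. A label flipped with probability $\frac12-\gamma$ carries about $\gamma^2$ bits of information. It is not obvious that an efficient learner can use such labels at the same exchange rate.

Following [DGR], let $\mathrm{CSC}(n,\epsilon,\gamma)$ be the number of uniform examples over $\{0,1\}^n$ needed to learn a class in polynomial time, with error $\epsilon$ and confidence $9/10$, at noise rate $\frac12-\gamma$. Theorems 1.2 and 1.3 of [DGR] realize any admissible function $g(n,\epsilon)$ as the gap between CSC and the information-theoretic sample complexity. The gap may jump when noise is first introduced, but it does not depend on $\gamma$ once $\gamma\le\frac14$. Can one-way functions also give a gap that varies with $\gamma$, such as a class requiring $1/\gamma^3$ examples?

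Direct simulation says little about this. By mixing in examples with random labels, one can trade $m$ examples of bias $\gamma$ for $O(m\gamma/\gamma')$ examples of a larger bias $\gamma'$. This has the wrong exponent, and nothing similar works when $\gamma'<\gamma$. Statistical query algorithms can be simulated with essentially quadratic dependence on $1/\gamma$ [Kea98, AD98], but they do not capture all noise-tolerant learning [BKW03]. Later work obtained gaps for other classes and under other assumptions [Ser00, DDK+23, BKST25], and separated adversarial noise models using one-way functions [BHMS25]. We know of no earlier result that fixes the exchange rate between noise levels for general efficient learners, even relative to an oracle under which one-way functions exist.

The coding scheme of [DGR, Section 2.2] raises a parallel question. It can be decoded after a binary symmetric channel, and it hides the message from someone who sees only part of the codeword. Suppose the crossover probability is $\frac12-\gamma$, and the eavesdropper sees each bit with probability $\kappa$. Information-theoretic secrecy is possible exactly when $\kappa<4\gamma^2$ [CK78, Nai10]. For fixed channels, obfuscation-based constructions give computational secrecy whenever $\kappa<2\gamma$ [IKLS22, IJL+23]. How much of the range between $4\gamma^2$ and $2\gamma$ can one-way functions reach?

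SUMMARY OF OUR RESULTS. Let $\mathcal O$ consist of a random function $O:\{0,1\}^*\to\{0,1\}$ and a PSPACE-complete language. With probability one, one-way functions exist relative to $\mathcal O$ [IR89]. Learners and their hypotheses may query $\mathcal O$. Concept classes may depend on it arbitrarily.

**Theorem 1.1** (noisy model): *With probability one over $\mathcal O$, the following holds. Let $\alpha,\eta_0>0$ be constants. Let $m,\epsilon,\gamma,\gamma'$ be rational-valued, polynomial-time computable functions of $n$, with $m,1/\epsilon,1/\gamma,1/\gamma'\le\mathrm{poly}(n)$, $\gamma\le\frac12-\eta_0$ and $\gamma'\le\frac12$. Suppose a class is learnable in polynomial time under the uniform distribution, with error $\epsilon$, from $m$ examples at noise rate $\frac12-\gamma$. Then, for all large $n$, it is so learnable with error $4\epsilon$ from*

$$n^\alpha\cdot(\gamma/\gamma')^2\cdot m$$

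*examples at noise rate $\frac12-\gamma'$.*

Consider classes whose complexity changes by only a constant factor when $\epsilon$ is doubled, as in [DGR]. Relative to $\mathcal O$, the quantity $\gamma^2\,\mathrm{CSC}(n,\epsilon,\gamma)$ is then the same, up to a factor $n^\alpha$, throughout the range $1/\mathrm{poly}(n)\le\gamma\le\frac14$. Taking $\gamma'=\frac12$ shows that it is also at least $n^{-\alpha}$ times the noise-free complexity. Hence no relativizing proof from one-way functions can make the gap grow or shrink by a power of $n$ within this range.

The factor $(\gamma/\gamma')^2$ is optimal, by the equalizers of [DGR, Theorem 1.6]. The original learner must be required to tolerate some noise, by [DGR, Theorem 1.3], whose proof relativizes.

**Theorem 1.2** (wire-tap channel): *For every $\alpha>0$ there is a constant $C'$ such that the following holds for all large $n$. An encoder with unrestricted access to a random oracle maps a random bit to at most $n$ bits. A decoder making at most $n$ queries, each of length at most $n$, recovers the bit with probability $0.99$ after a binary symmetric channel with crossover probability $\frac12-\gamma$. Then an eavesdropper who sees each code bit independently with probability $\kappa$ recovers the bit with probability $0.9$, using*

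1. *at most $n^{C'}$ queries, if $\kappa\ge\gamma^2n^\alpha$;*
2. *at most $2^{n^\alpha}$ queries, if $\kappa\ge C'\gamma^2\log n$.*

Consequently there is no fully black-box construction from one-way functions when $\kappa=\omega(\gamma^2\log n)$. An example is $\kappa=\gamma=1/\log^2n$, where the eavesdropper cannot simulate the receiver's channel. The logarithm is a real limitation of our result: we do not settle the case of channels that are independent of $n$.

Both theorems follow from one simulation result.

**Definition 1.1** (channels): *On input $s\in\{\pm1\}$, the channel $\mathrm{Ch}(p,\gamma)$ outputs $s$ with probability $p(\frac12+\gamma)$, outputs $-s$ with probability $p(\frac12-\gamma)$, and otherwise outputs $0$. A* reception *of $x\in\{\pm1\}^N$ is the result of applying the channel independently to each coordinate.*

**Theorem 1.3** (simulation): *For every $\eta_0>0$ and $c\in(0,\frac13]$ there is a constant $C$ with the following property. Suppose $\gamma\le\frac12-\eta_0$ and*

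$$Cp^{1-c}\le1,\qquad p'\gamma'^2\ge Cp^{1-c}\gamma^2 .$$

*Let $b\ge2$ and $h,S\ge1$ be integers, and put $T=b^h$. Let $A$ be a randomized algorithm with inputs in $\{0,\pm1\}^N$ that makes at most $T$ queries, each of length less than $T$.*

*There is a simulator making at most $(NTS)^{C^{h+1}}$ queries such that, for all but a $2^{-S}$ fraction of the oracles $O$, the following holds for every $x\in\{\pm1\}^N$. Given $bh+2$ independent $\mathrm{Ch}(p',\gamma')$-receptions of $x$, the simulator estimates the probability that $A^O$ accepts a $\mathrm{Ch}(p,\gamma)$-reception of $x$. With probability at least $0.99$, the estimate is within $0.02$.*

The string $x$ is chosen after the oracle, so it may encode arbitrary information about it.

TECHNIQUES. Noise can be inverted linearly, as is done for loss functions in [NDRT13]. One reception of the second channel therefore estimates any *fixed* statistic of the first. In particular, it reveals the queries that $A$ is likely to make next, which can then be asked in the manner of [IR89, BM09]. The difficulty is that the next statistic depends on the reception just used. Spending a new reception on each query loses a factor of $T$, which may be any polynomial.

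We reuse receptions through a recursion resembling Bennett's pebbling [Ben89]. After simulating a stretch of the computation, we summarize it using one fresh reception and a random threshold. With high probability, the summary is one that does not depend on the receptions used to compute it. Random rounding serves a similar purpose in [SZ99] and in replicable learning [ILPS22].

The summary is long, and it may be correlated with oracle values in harmful ways. We therefore replace it by a short list of guesses for $x$, chosen greedily. This list is short enough for presampling [Unr07, GLM+16, CDGS18] to apply. Its length is controlled by a reverse hypercontractive inequality in the spirit of [MOS13].

The closest black-box separations we know are those for pseudorandom codes [GGW25, DMR25]. We share with them the use of hypercontractivity to control queries made on noisy inputs. Those works rule out a primitive that is robust to noise, and do not compare two channels.

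ORGANIZATION. Section 2 presents two tools. Section 3 proves Theorem 1.3. Section 4 derives Theorems 1.1 and 1.2, and can be read first.

## 2 Probabilistic Tools

### 2.1 Light Queries

Fix the oracle on a set $K$, and let it be uniform elsewhere. Let $B$ be a randomized algorithm making at most $T$ queries, all distinct. Let $I$ be an interval of its steps, before which it reads no oracle value outside $K$. Let $B'$ be the same algorithm, except that queries outside $K$ made during $I$ are answered by fresh coins. Thus the run of $B'$ up to the end of $I$ is independent of the unfixed oracle values.

**Lemma 2.1** *Let $H$ be a set such that each $z\notin K\cup H$ is asked by $B'$ during $I$ with probability at most $\tau$. Let $\pi$ be the probability that $B'$ asks a point of $H$ during $I$. For $L\ge1$ put $\xi=3\sqrt{LT\tau}$. Each of the following fails for at most a $2^{1-L}$ fraction of the oracles.*

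1. *A given event about the run has probabilities under $B$ and $B'$ that differ by at most $\pi+\xi$.*
2. *$B$ asks a point of $H$ during $I$ with probability at least $\pi-\xi$.*

**Proof:** The items consist of three one-sided inequalities. Suppose one of them fails on a set $\mathcal B$ of oracles of measure greater than $2^{-L}$. Put $\nu=\sqrt{\tau L/T}$. Choose a set $J$ outside $K$ and an assignment $a$ to maximize
$$2^{-\nu|J|}\Pr[\mathcal B\mid O_J=a].$$
Comparison with $J=\emptyset$ gives $|J|\le L/\nu$.

Let $\mu_0$ be the uniform distribution conditioned on $O_J=a$, and let $\mu_1$ be $\mu_0$ conditioned on $\mathcal B$. By maximality, an assignment to at most $T$ further points is at most $2^{\nu T}$ times as likely under $\mu_1$ as under $\mu_0$. So the distribution of a $T$-query run changes by at most $\nu T$ in variation distance when $\mu_1$ replaces $\mu_0$.

Under $\mu_0$, answers outside $K\cup J$ are independent fair bits for both $B$ and $B'$. Couple the runs so that they agree until a point of $J$ is asked during $I$. This happens with probability at most $\pi+\tau|J|$. Also, $B'$ can ask a point of $H$ during $I$ without $B$ doing so only if it first asks a point of $J\setminus H$. This has probability at most $\tau|J|$.

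Hence each inequality holds on average under $\mu_1$, with error term $\tau L/\nu+2\nu T=\xi$. This contradicts the fact that $\mu_1$ is supported on $\mathcal B$. ∎

### 2.2 An Intermediate Channel

Write $V_x$ and $W_x$ for the distributions of receptions of $x$ through $\mathrm{Ch}(p,\gamma)$ and $\mathrm{Ch}(p',\gamma')$. For a randomized map $G$, write $Gf(u)=\mathbb E f(G(u))$.

**Lemma 2.2** *Let $\omega\in(0,1]$. Assume the channel conditions of Theorem 1.3, with $C$ large enough in terms of $\eta_0,c,\omega$. There are a channel $U$, a randomized map $G$ and a linear operator $\Lambda$ such that the following holds for every $x$, with $u\sim U_x$ and $Z\sim W_x$.*

1. *$G(u)$ has distribution $V_x$.*
2. *If $f$ takes values in $[0,1]$ and has mean $w>0$ under $V_x$, then $\mathbb E[Gf(u)^2]\le w^{1+c}$.*
3. *For such $f$, also $\mathbb E[1/Gf(u)]\le w^{-1-\omega}$.*
4. *$\Lambda1=1$. Every $g$ satisfies $\mathbb E\,\Lambda g(Z)=\mathbb E\,g(u)$ and $\mathrm{Var}\,\Lambda g(Z)\le10^{-6}\,\mathrm{Var}\,g(u)$. In particular, $\mathbb E[\Lambda g(Z)^2]\le\mathbb E[g(u)^2]$.*

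**Proof:** We define everything for one coordinate and take tensor powers. Let $k$ be an integer between $C_1p^{-c}$ and $2C_1p^{-c}$, where $C_1$ is a large constant and $C$ is much larger than $C_1$. Then $kp\le1$ and $p\le\frac12$. Put $\rho=1-\eta_0$ and
$$U=\mathrm{Ch}(p_1,\gamma_1),\qquad p_1=kp,\qquad \gamma_1=\gamma/\rho\le\tfrac12-\tfrac{\eta_0}2 .$$
On input $u$, the map $G$ outputs $u$ with probability $\rho/k$, and outputs $0$ with probability $\rho(1-1/k)$. Otherwise it outputs a fresh sample of $\mathrm{Ch}(p,0)$.

*Item 1.* When the channel input is $s$, the output $G(u)$ is nonzero with probability $p$ and has mean $2p\gamma s$. These two values determine its distribution.

We record two facts about a single coordinate. First, with $c_0=\eta_0/2$,
$$Gf\ge c_0\,\mathbb E_{V_s}f\qquad\text{for all } f\ge0. \tag{1}$$
Second, let $\Delta=\max_\pm|f(\pm1)-f(0)|$. Since $Gf(u)-Gf(0)=\frac\rho k(f(u)-f(0))$, we have $\mathrm{Var}_{U_s}Gf\le p\Delta^2/k$. Also $\mathrm{Var}_{V_s}f\ge(1-p)p\eta_0\Delta^2$. Therefore
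$$\mathrm{Var}_{U_s}Gf\le\sigma^2\,\mathrm{Var}_{V_s}f,\qquad \sigma^2=\frac2{\eta_0k}. \tag{2}$$

*Item 2.* Let $f=\sum_Jf_J$ be the orthogonal (Efron–Stein) decomposition under $V_x$. The functions $Gf_J$ are orthogonal under $U_x$. So (2) gives
$$\|Gf\|_2^2\le\sum_J\sigma^{2|J|}\|f_J\|_2^2 .$$
The General Hypercontractivity Theorem [OD14, Chapter 10] bounds this sum by $\|f\|_{q/(q-1)}^2$. It requires $q>2$ and $\sigma\le(q-1)^{-1/2}a^{1/2-1/q}$, where every outcome of every coordinate has probability at least $a$.

Take $q=2/(1-c)\le3$ and $a=p\eta_0$. It suffices that $\sigma^2\le a^c/2$, which holds for large $C_1$. Finally, $\|f\|_{2/(1+c)}^2\le w^{1+c}$ because $0\le f\le1$.

*Item 3.* Put $\beta=1/(1+\omega)$, and write $\|f\|_r=(\mathbb Ef^r)^{1/r}$ also for $r<1$. For nonzero $r<1$ this functional is concave and superadditive on positive functions. We claim that
$$\|Gf\|_{-1}\ge\|f\|_\beta\qquad\text{for all } f>0. \tag{3}$$

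Consider one coordinate, and put $M=c_0^{-1/(1-\beta)}>1$. Suppose first that $f\le M\|f\|_\beta$. Normalize so that $\mathbb Ef=1$. Then $f\le M$. Let $v=\mathrm{Var}f$. Taylor's theorem gives
$$\|f\|_\beta\le\mathbb Ef^\beta\le1-c_1v,\qquad c_1=\frac{\beta(1-\beta)}{2M^2}.$$
By (1) and (2),
$$\mathbb E\frac1{Gf}=1+\mathbb E\frac{(Gf-1)^2}{Gf}\le1+\frac{\sigma^2v}{c_0}.$$
So (3) holds in this case once $\sigma^2\le c_0c_1$, which is true for large $C_1$.

Otherwise, continuity gives a value $t$ between $\min f$ and $\max f$ with $t=M\|\min(f,t)\|_\beta$. Put $f_1=\min(f,t)$ and $f_2=f-f_1$. The first case applies to $f_1$. The gradient of $\|\cdot\|_\beta$ at $f_1$ is $(\|f_1\|_\beta/f_1)^{1-\beta}$, which equals $c_0$ wherever $f_2>0$. Concavity, (1) and superadditivity now give
$$\|f\|_\beta\le\|f_1\|_\beta+c_0\mathbb Ef_2\le\|Gf_1\|_{-1}+c_0\mathbb Ef_2\le\|Gf\|_{-1}.$$

For several coordinates, split them into two groups and use induction:
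$$\|G_1G_2f\|_{-1}\ \ge\ \big\|\,\|G_2f\|_{\beta,y_1}\big\|_{-1,u_2}\ \ge\ \big\|\,\|G_2f\|_{-1,u_2}\big\|_{\beta,y_1}\ \ge\ \|f\|_\beta .$$
The middle step is superadditivity of $\|\cdot\|_{-1/\beta}$, applied to $(G_2f)^\beta$. This proves (3), which extends to $f\ge0$ by continuity. For $0\le f\le1$ we have $\|f\|_\beta\ge w^{1+\omega}$, and Item 3 follows.

*Item 4.* In one coordinate, $\mathbb E_{U_s}g=g_0+sg_1$, where $g_0$ is the mean of $g$ under $\mathrm{Ch}(p_1,0)$ and $g_1=p_1\gamma_1(g(1)-g(-1))$. Define
$$\Lambda g(Z)=g_0+\frac{g_1Z}{2p'\gamma'} .$$
This has the right mean, and its variance is at most $g_1^2/(4p'\gamma'^2)$. On the other hand,
$$\mathrm{Var}_{U_s}g\ge p_1(\tfrac14-\gamma_1^2)(g(1)-g(-1))^2,\qquad \tfrac14-\gamma_1^2\ge\tfrac{\eta_0}4 .$$
The ratio of the variances is thus at most $4kp\gamma^2/(\eta_0p'\gamma'^2)\le8C_1/(\eta_0C)\le10^{-6}$. The orthogonal decomposition extends this bound to the tensor power. ∎

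## 3 Proof of Theorem 1.3

Let $\Omega$ be the set of strings of length less than $T$. By remembering answers and padding, we may assume that $A$ asks exactly $T$ distinct points of $\Omega$, one in each step.

### 3.1 Motivation

Suppose that a set $K$ contains all the likely queries of $A$, and that the simulator knows the oracle on $K$. Lemma 2.1 suggests answering all other queries by coins. The acceptance probability is then the mean of a known function of $u$, and $\Lambda$ estimates it from one reception.

This plan has two requirements. The operator $\Lambda$ needs a reception that is independent of $K$. Lemma 2.1 needs the oracle to be uniform outside $K$. We meet the second requirement by building $K$ only through query procedures with short descriptions, and taking a union bound over the descriptions (Section 3.2). We meet the first by making the description depend, with high probability, on a single reception (Sections 3.3 and 3.4).

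### 3.2 States and Good Oracles

PARAMETERS. Put $D=\lceil22/c\rceil$, and apply Lemma 2.2 with $\omega=1/(2D)$. For a large integer constant $C_0$, define
$$\delta_h=(C_0NTS)^{-10},\qquad \delta_{i-1}=\delta_i^{12D+4},\qquad \tau_i=\delta_i^D .$$
Let $R_i$ be the set of powers of two in $[\tau_i^4,1]$. When the level $i\in\{0,\dots,h\}$ is clear we omit it. At every level,
$$C_0NTS\le\delta^{-0.1},\qquad |R|\le\delta^{-0.1},\qquad \tau^{2\omega}=\delta . \tag{4}$$

STATES. A *state* $s$ of depth $j$ is a chain $K_1\subseteq\dots\subseteq K_j\subseteq\Omega$, together with the oracle values on $K(s)=K_j$. The empty state has depth $0$ and $K(s)=\emptyset$.

The algorithm $A_s$ runs $A$ with modified answers. At a step $l\le j$, a query in $K_l$ gets its true answer and any other query gets a fresh coin. After step $j$, all queries get their true answers.

A *test* is either the event that $A$ accepts, or the event that it asks a given point during a given interval of steps. Let $P_s(\phi,u)$ be the probability of the test $\phi$ when $A_s$ runs on $G(u)$. If $\phi$ concerns only the queries of steps up to $j+1$, this probability is determined by $s$. The same holds for acceptance when $j=T$.

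For fixed $x$ and $O$, define
$$d(s,s')=\mathbb E_{u\sim U_x}\max_\phi|P_s(\phi,u)-P_{s'}(\phi,u)| .$$
This satisfies the triangle inequality.

EXTENSIONS. Let $s$ have depth $j\le T-b^i$, and let $I=\{j+1,\dots,j+b^i\}$. For $K\supseteq K(s)$, let $s[K]$ be the state obtained by appending $b^i$ copies of $K$. For $x'\in\{\pm1\}^N$ define
$$\mathrm{Heavy}(x',K)=\{z\notin K:\ \Pr_{y\sim V_{x'}}[A_{s[K]}(y)\text{ asks }z\text{ during }I]>\tau_i\}.$$
This set has at most $T/\tau_i$ points, and it is determined by $x'$ and $s[K]$.

A *level-$i$ extension* of $s$ is specified by a list of at most $\delta_i^{-6}$ strings $x'$, called *hints*. Start with $K=K(s)$. For each hint $x'$ in turn, query the points of $\mathrm{Heavy}(x',K)$ and add them to $K$. The result is $s[K]$.

An *$i$-state* is a state obtained from the empty state by extensions of levels at least $i$. Its *description* is the list of levels and hints. For a fixed description, constructing the state reads the oracle exactly on its final set $K$. Conditioned on the resulting state, the oracle is therefore uniform outside $K$.

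GOOD ORACLES. Let $s$ be an $i$-state, and let $s'=s[K]$ be a level-$i$ extension of it. Fix $x$ and put $H=\mathrm{Heavy}(x,K)$. Let $\pi(u)$ be the probability that $A_{s'}$, run on $G(u)$, asks a point of $H$ during $I$. Call $O$ *good* if the following hold for all such $i,s,s'$ and $x$.

**(G1)** Suppose $u$ is such that $A_{s'}$, run on $G(u)$, asks each $z\notin K\cup H$ during $I$ with probability at most $\delta^{10}$. Then $|P_s(\phi,u)-P_{s'}(\phi,u)|\le\pi(u)+\delta$ for every test $\phi$.

**(G2)** $\mathbb E_{u\sim U_x}\pi(u)\le\Pr_{y\sim V_x}[A_s(y)\text{ asks a point of }H\text{ during }I]+\delta$.

**Lemma 3.1** *All but a $2^{-S}$ fraction of the oracles are good.*

**Proof:** Fix $i$, a description of $s'$, and $x,u,\phi$. Condition on the state $s'$. Apply Lemma 2.1 to $B=A_s$ and $B'=A_{s'}$, with $L=\delta^{-7}$ and with $\delta^{10}\ge\tau_i$ as the bound on query probabilities. Use the input $G(u)$ for (G1), and an input drawn from $V_x$ for (G2). The error term is $3\sqrt T\delta^{3/2}\le\delta$. So each condition fails with probability at most $2^{1-\delta^{-7}}$.

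A description has at most $T$ extensions, each with at most $\delta^{-6}$ hints. Hence there are at most $2^{2NT\delta^{-6}}$ descriptions. There are at most $6^N(T^22^T+1)$ choices of $(x,u,\phi)$. By (4), the product of these numbers is at most $2^{\delta^{-6.1}}$. A union bound over these choices and the $h+1$ levels completes the proof. ∎

From now on fix a good oracle and a string $x$. The remaining randomness consists of the receptions and the simulator's coins. Since goodness covers all descriptions, it does not matter how the simulator finds its hints.

### 3.3 Choosing the Hints

Fix a level $i$ and an $i$-state $s$, with $I$ as above. A *profile* is a function $w(z,u)\in[0,1]$ with $\sum_zw(z,u)\le T$ for all $u$. The *true profile* is the probability that $A_s$, run on $G(u)$, asks $z$ during $I$. In general it depends on oracle values that the simulator does not know.

Given a profile $w$ and a reception $Z\sim W_x$, the procedure $\mathrm{Extend}_i(s,w,Z)$ works as follows.

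1. Choose $\theta$ uniformly in $[\frac14,\frac12]$. For $z\in\Omega$ and $r\in R$, put $g_{z,r}(u)=\min\{1,w(z,u)/r\}$. Define
$$\mathcal L=\{(z,r):\Lambda g_{z,r}(Z)\ge\theta\},\qquad \mu(z)=\sum_{r:(z,r)\in\mathcal L}r .$$
Regard $\mu$ as a measure on $\Omega$.
2. Start with $K=K(s)$. If some $x'$ has $\mu(\mathrm{Heavy}(x',K))>\delta^4$, use the lexicographically first such $x'$ as the next hint, and update $K$. Repeat until there is no such $x'$, or until $\delta^{-6}$ hints have been used. Return $s[K]$.

The result is a level-$i$ extension of $s$. It depends on $w$ and $Z$ only through $\mathcal L$. Write $\mathrm{Ideal}_i(s,Z)$ for the result when $w$ is the true profile.

**Lemma 3.2** (accuracy): *With probability at least $1-\sqrt\delta$, we have $d(s,\mathrm{Ideal}_i(s,Z))\le7\delta$.*

**Proof:** Let $w$ be the true profile, and put $\bar w(z)=\mathbb E_uw(z,u)$.

*The measure $\mu$ is small.* By Item 4 of Lemma 2.2 and Markov's inequality,
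$$\Pr[(z,r)\in\mathcal L]\le16\,\mathbb E g_{z,r}^2\le16\bar w(z)/r .$$
Thus $\mathbb E\mu(\Omega)\le16T|R|$. So $\mu(\Omega)\le\delta^{-2}$, except with probability $16T|R|\delta^2$.

*The measure $\mu$ covers most likely queries.* Suppose $\bar w(z)\ge\tau^2$. Choose $r\in R$ with
$$r\le\delta^2\bar w(z)^{1+\omega}<2r .$$
The function $w(z,\cdot)$ has the form $Gf$, where $f(y)$ is the probability that $A_s(y)$ asks $z$ during $I$. Item 3 of Lemma 2.2 therefore gives $\Pr_u[w(z,u)<r]\le\delta^2$. Hence $\mathbb E(1-g_{z,r})^2\le\delta^2$, and Item 4 gives $\Pr[(z,r)\notin\mathcal L]\le4\delta^2$.

Call $z$ *missed* if $(z,r)\notin\mathcal L$. The missed points have total $\bar w$-weight at most $\delta$, except with probability $4T\delta$. By (4), every other point with $\bar w(z)\ge\tau^2$ satisfies
$$\mu(z)\ge r\ge\tfrac12\delta^3\bar w(z). \tag{5}$$

The two failure probabilities sum to at most $\sqrt\delta$. Assume that neither failure occurs.

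*The remaining heavy points are rarely asked.* Each hint adds more than $\delta^4$ to $\mu(K)$. So Step 2 uses fewer than $\delta^{-6}$ hints, and stops because no $x'$ qualifies. In particular $H=\mathrm{Heavy}(x,K)$ has $\mu(H)\le\delta^4$. Split $H$ into the points with $\bar w<\tau^2$, the missed points, and the rest. Using (5),
$$\sum_{z\in H}\bar w(z)\le\frac T\tau\cdot\tau^2+\delta+2\delta^{-3}\cdot\delta^4\le4\delta .$$
By (G2), $\mathbb E\pi(u)\le5\delta$.

*All other points are light for most $u$.* Let $w'(z,u)$ be the probability that $A_{s[K]}$, run on $G(u)$, asks $z$ during $I$. For $z\notin K\cup H$ its mean over $u$ is at most $\tau$, and these means sum to at most $T$. By Item 2 of Lemma 2.2,
$$\Pr_u[\exists z\notin K\cup H:\ w'(z,u)>\delta^{10}]\le\delta^{-20}\,T\tau^c\le T\delta^2\le\delta .$$
Applying (G1) to every other $u$ gives $d(s,s[K])\le\delta+5\delta+\delta$. ∎

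**Lemma 3.3** (stability): *Let $w,\tilde w$ be fixed profiles with*
$$\mathbb E_u\max_z|w(z,u)-\tilde w(z,u)|\le7T\delta^{12D+4}.$$
*Run $\mathrm{Extend}_i$ on both, with the same $Z$ and $\theta$. The results differ with probability at most $\delta$.*

**Proof:** Denote the assumed bound by $e$. Fix $r$, and put $X_z=\Lambda g_{z,r}(Z)$ and $\tilde X_z=\Lambda\tilde g_{z,r}(Z)$. The threshold separates these two numbers with probability at most $4|X_z-\tilde X_z|$, and only if one of them is at least $\frac14$. So this probability is at most
$$16\,|X_z-\tilde X_z|\,(|X_z|+|\tilde X_z|).$$
By Item 4 of Lemma 2.2,
$$\sum_z\mathbb E(X_z-\tilde X_z)^2\le\frac{2Te}{r^2},\qquad \sum_z\mathbb EX_z^2\le\frac Tr,\qquad \sum_z\mathbb E\tilde X_z^2\le\frac Tr .$$
Apply Cauchy–Schwarz, and sum over $r\ge\tau^4$. The two lists $\mathcal L$ differ with probability at most
$$46\,T|R|\,\tau^{-6}\sqrt e=46\sqrt7\,T^{3/2}|R|\,\delta^2\le\delta .\qquad∎$$

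### 3.4 Reusing the Receptions

Name the receptions $Z_{i,a}$, for $0\le i<h$ and $1\le a\le b$, together with $Z_{\rm top}$ and $Z_{\rm end}$. Define the procedure $\mathrm{Advance}_i(s,Z)$ as follows.

- If $i=0$, then $I$ is the single next step, so $s$ determines the true profile $w$. Return $\mathrm{Extend}_0(s,w,Z)$.
- If $i>0$, put $s_0=s$ and compute $s_a=\mathrm{Advance}_{i-1}(s_{a-1},Z_{i-1,a})$ for $a=1,\dots,b$. Let $\tilde w(z,u)$ be the probability that $A_{s_b}$, run on $G(u)$, asks $z$ during $I$. This profile is determined by $s_b$. Return $\mathrm{Extend}_i(s,\tilde w,Z)$.

The last call extends $s$ itself, and the states $s_1,\dots,s_b$ are discarded. Every call uses a fresh threshold, but all calls at level $i$ share the receptions of the lower levels.

**Lemma 3.4** *Let $s$ be a fixed $i$-state of depth at most $T-b^i$. Let $Z$ be a reception independent of all $Z_{i',a}$ with $i'<i$. If the same final threshold is used in both procedures, then*
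$$\Pr[\mathrm{Advance}_i(s,Z)\ne\mathrm{Ideal}_i(s,Z)]\le2\delta_i .$$

**Proof:** For $i=0$ the procedures coincide. For $i>0$ define the ideal chain
$$s_0^*=s,\qquad s_a^*=\mathrm{Ideal}_{i-1}(s_{a-1}^*,Z_{i-1,a}),$$
using the final threshold of the $a$-th recursive call.

The state $s_{a-1}^*$ depends only on $Z_{i-1,1},\dots,Z_{i-1,a-1}$ and on earlier thresholds. It is therefore independent of $Z_{i-1,a}$, of the coins of the $a$-th call, and of *all receptions below level $i-1$*. So we may condition on $s_{a-1}^*$ and apply the induction hypothesis:
$$\Pr[\mathrm{Advance}_{i-1}(s_{a-1}^*,Z_{i-1,a})\ne s_a^*]\le2\delta_{i-1}.$$
If none of these $b$ events occurs, then $s_a=s_a^*$ for all $a$.

By Lemma 3.2 and the triangle inequality, except with probability $b\sqrt{\delta_{i-1}}$ we have
$$d(s,s_b^*)\le7b\delta_{i-1}\le7T\delta_i^{12D+4}.$$
In that case the true profile and the profile given by $s_b^*$ satisfy the hypothesis of Lemma 3.3. The state $s_b^*$ is independent of $Z$ and of the final threshold, so that lemma applies. The total probability of disagreement is at most
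$$2b\delta_{i-1}+b\sqrt{\delta_{i-1}}+\delta_i\le2\delta_i .\qquad∎$$

THE SIMULATOR. Compute $s=\mathrm{Advance}_h(\emptyset,Z_{\rm top})$. This state has depth $T$, so it determines the function $g(u)=P_s(\text{accept},u)$. Output $\Lambda g(Z_{\rm end})$.

By Lemmas 3.2 and 3.4, $\mathbb E_ug(u)$ is within $7\delta_h$ of the acceptance probability of $A^O$, except with probability $2\delta_h+\sqrt{\delta_h}$. The reception $Z_{\rm end}$ is independent of $s$. By Item 4 of Lemma 2.2 and Chebyshev's inequality, the output is within $0.01$ of $\mathbb E_ug(u)$, except with probability $1/400$. This gives the required accuracy and confidence.

There are at most $2T$ calls to Extend, and each makes at most $T\delta_0^{-D-6}$ queries. Since $1/\delta_0=(C_0NTS)^{10(12D+4)^h}$, the total is at most $(NTS)^{C^{h+1}}$ for large $C$. Theorem 1.3 follows. ∎

**Remark 3.5** Suppose the parameters are rational and $A$ is a circuit with oracle gates and PSPACE gates. Given a PSPACE oracle, the simulator then runs in time polynomial in its query bound and in the descriptions of $A$ and the parameters. Indeed, each probability and each value $\Lambda g(Z)$ is a sum of exponentially many rationals with a common denominator of polynomial length. These sums, membership in $\mathcal L$, and the next hint can all be computed in polynomial space. The threshold may be drawn from an evenly spaced grid of at least $2^T\delta^{-2}$ points. This adds at most $|R|\delta^2$ to the estimate in Lemma 3.3, which remains below $\delta$.

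## 4 Applications of Theorem 1.3

### 4.1 Proof of Theorem 1.1

We may assume that $\alpha$ and $\eta_0$ are rational and that $\alpha\le1$. Fix a polynomial-time learner and the parameter functions. There are countably many such choices, so it suffices to prove the claim with probability one for each. Write labels as $\pm1$. For a target $f$ and an instance $v$, let $q(v)$ be the probability that the learner's hypothesis equals $+1$ at $v$. We first show how to estimate $q(v)$ at the new noise rate.

THE POOL. Take $N=n^\ell$ independent uniform instances $v_1,\dots,v_N$, for a large constant $\ell$. Put $x_j=f(v_j)$ and $p=1000m/N$.

Define an algorithm $A$ that depends on the pool and on $v$. On input $y$, it rejects if fewer than $m$ coordinates are nonzero. Otherwise it gives the learner the first $m$ pairs $(v_j,y_j)$ with $y_j\ne0$. It accepts if the resulting hypothesis equals $+1$ at $v$.

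Let $y$ be a $\mathrm{Ch}(p,\gamma)$-reception of $x$. By Chebyshev's inequality, there are too few nonzero coordinates with probability at most $0.002$. So the acceptance probability, averaged over pools, is within $0.002$ of $q(v)$. Replacing one pool instance changes the acceptance probability by at most $p$. By the Efron–Stein inequality, its variance over pools is at most $Np^2=o(1)$. Thus, for all but an $o(1)$ fraction of the pools, it is within $0.01$ of $q(v)$.

THE RECEPTIONS. Choose a rational $c\in(0,\frac13]$ with $N^c\le n^{\alpha/3}$. Put $b=\lceil n^{\alpha/3}\rceil$. Choose a constant $h$ such that $b^h$ exceeds the number and the length of the queries of $A$. Take a rational $p'$ between $Cp^{1-c}(\gamma/\gamma')^2$ and twice that value. The expected number of nonzero coordinates in all $bh+2$ receptions is
$$M=(bh+2)Np'=O\big(bN^c(\gamma/\gamma')^2m\big).$$
Since $b\le n$ and $c\le\frac13$, we can fix $\ell$ in advance so that $M^2/N=o(1)$. In particular $p'\le1$, and $Cp^{1-c}\le1$ for large $n$.

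To generate the pool and the receptions together, first choose which coordinates of each reception are nonzero. Give up if an index is nonzero in two receptions, or if there are more than $100M$ nonzero coordinates. This happens with probability at most $M^2/N+0.01$. Otherwise, fill each nonzero coordinate and its pool position with a fresh example at noise rate $\frac12-\gamma'$. Fill the rest of the pool with uniform instances. This produces the correct joint distribution.

Apply Theorem 1.3 with $S=n(N+2)$. There are $2^{n(N+1)}$ choices of the pool and $v$. So, except with probability $2^{-n}$ over the oracle, the theorem's conclusion holds for all these choices and all $x$, and hence for every target. By the Borel–Cantelli lemma, with probability one this is so for all large $n$.

For each $v$ we thus estimate $q(v)$ within $0.03$, with probability at least $0.95$. The median of $O(\log(2/\epsilon))$ independent repetitions fails with probability at most $\epsilon/10$. For large $n$, the total number of examples is at most $n^\alpha(\gamma/\gamma')^2m$.

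THE HYPOTHESIS. The new hypothesis stores the pools, the receptions and the coins. On input $v$ it computes the median estimate, and outputs $+1$ if this exceeds $\frac12$. It runs in polynomial time relative to $\mathcal O$, by Remark 3.5 and because $h$ is constant.

Call $v$ *hard* if the original hypothesis errs at $v$ with probability greater than $0.45$. At a hard point, with probability at least $0.35$, that hypothesis errs while having overall error at most $\epsilon$. So the hard points have measure at most $\epsilon/0.35<3\epsilon$.

At any other point, the new hypothesis is correct whenever its estimate succeeds. By Markov's inequality, with probability at least $9/10$ the estimate fails on a set of measure at most $\epsilon$. The total error is then at most $4\epsilon$. ∎

### 4.2 Proof of Theorem 1.2

Use Theorem 1.3 with $\eta_0=\frac14$, $c=\frac13$ and $S=n$. Fix a constant $p$ with $Cp^{2/3}\le1$. Since $\kappa\le1$, either hypothesis of Theorem 1.2 gives $\gamma/p\le\frac14$ for large $n$.

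Replacing the zeros in a $\mathrm{Ch}(p,\gamma/p)$-reception by random bits gives exactly the receiver's channel. Let $A$ make this replacement, run the decoder, and accept if it outputs $1$.

The eavesdropper has one $\mathrm{Ch}(\kappa,\frac12)$-reception. From it she can produce $bh+2$ independent $\mathrm{Ch}(p',\frac12)$-receptions, where $p'=\kappa/(bh+2)$. Indeed, a coordinate should appear in at least one of them with probability $1-(1-p')^{bh+2}\le\kappa$. She thins her reception to this rate. For each surviving coordinate, she then samples the set of receptions containing it, conditioned on that set being nonempty.

The channel condition of Theorem 1.3 now holds provided that $\kappa\ge C_2(bh+2)\gamma^2$, for an absolute constant $C_2$.

*Item 1.* Take $b=\lceil n^{\alpha/2}\rceil$ and $h=\lceil2/\alpha\rceil+1$. The condition holds for large $n$, and the number of queries is polynomial.

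*Item 2.* Take a constant $b$ with $C\le b^{\alpha/2}$, and put $h=\lfloor\log_bn\rfloor+1$. Then $bh+2=O(\log n)$, so the condition holds for large $C'$. The number of queries is $\exp(O(n^{\alpha/2}\log n))\le2^{n^\alpha}$.

By Markov's inequality, with probability at least $0.975$ over the oracle, the message and the codeword, the decoder's conditional error is at most $0.4$. In that case an estimate within $0.02$ determines the message. So the eavesdropper succeeds with probability at least $0.975-0.01-2^{-n}>0.9$. ∎

The black-box consequence follows in the usual way [IR89, RTV04]. Suppose $\kappa=\omega(\gamma^2\log n)$, and suppose a reduction runs in time $\lambda^a$ on challenges of length $\lambda$. Give it the eavesdropper of Item 2 with $\alpha=1/(2a)$. It would then invert a random function with $2^{O(\sqrt\lambda)}$ queries, which is impossible.

**Remark 4.1** Theorem 1.3 needs the oracle to be random, as the construction of [IKLS22] shows. Choose $x$ uniformly. Let the oracle return a secret bit on queries $y\in\{\pm1\}^N$ with $\langle x,y\rangle\ge\frac32\gamma N$, and return $0$ otherwise. When $\gamma^2N$ is large, the receiver obtains the bit with one query. An eavesdropper with $\kappa=\gamma$ typically knows at most $\frac54\gamma N$ coordinates. Each of her queries then succeeds with probability at most $e^{-\gamma^2N/32}$, by Hoeffding's inequality.

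## References

[AD98] J. Aslam and S. Decatur. Specification and simulation of statistical query algorithms for efficiency and noise tolerance. *JCSS*, 56(2), 1998.

[Ben89] C. Bennett. Time/space trade-offs for reversible computation. *SIAM J. Comput.*, 18(4), 1989.

[BHMS25] G. Blanc, Y. Huang, T. Malkin and R. Servedio. Is nasty noise actually harder than malicious noise? arXiv:2511.09763, 2025.

[BKST25] G. Blanc, C. Koch, C. Strassle and L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222, 2025.

[BKW03] A. Blum, A. Kalai and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *J. ACM*, 50(4), 2003.

[BM09] B. Barak and M. Mahmoody. Merkle puzzles are optimal. In *CRYPTO*, 2009.

[CDGS18] S. Coretti, Y. Dodis, S. Guo and J. Steinberger. Random oracles and non-uniformity. In *EUROCRYPT*, 2018.

[CK78] I. Csiszár and J. Körner. Broadcast channels with confidential messages. *IEEE Trans. Inform. Theory*, 24, 1978.

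[DDK+23] I. Diakonikolas, J. Diakonikolas, D. Kane, P. Wang and N. Zarifis. Information-computation tradeoffs for learning margin halfspaces with random classification noise. arXiv:2306.16352, 2023.

[DGR] S. Decatur, O. Goldreich and D. Ron. Computational sample complexity. Full version of June 23, 1997. Extended abstract in *10th COLT*, 1997.

[DMR25] N. Döttling, A. Müller and M. S. Rajasree. Separating pseudorandom codes from local oracles. Cryptology ePrint Archive, 2025.

[GGW25] S. Garg, S. Gunn and M. Wang. Black-box crypto is useless for pseudorandom codes. arXiv:2506.01854, 2025.

[GLM+16] M. Göös, S. Lovett, R. Meka, T. Watson and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM J. Comput.*, 45(5), 2016.

[IJL+23] Y. Ishai, A. Jain, P. Lou, A. Sahai and M. Zhandry. Computational wiretap coding from indistinguishability obfuscation. In *CRYPTO*, 2023.

[IKLS22] Y. Ishai, A. Korb, P. Lou and A. Sahai. Beyond the Csiszár–Körner bound: best-possible wiretap coding via obfuscation. In *CRYPTO*, 2022.

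[ILPS22] R. Impagliazzo, R. Lei, T. Pitassi and J. Sorrell. Reproducibility in learning. In *STOC*, 2022.

[IR89] R. Impagliazzo and S. Rudich. Limits on the provable consequences of one-way permutations. In *STOC*, 1989.

[Kea98] M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 45(6), 1998.

[MOS13] E. Mossel, K. Oleszkiewicz and A. Sen. On reverse hypercontractivity. *Geom. Funct. Anal.*, 23, 2013.

[Nai10] C. Nair. Capacity regions of two new classes of two-receiver broadcast channels. *IEEE Trans. Inform. Theory*, 56(9), 2010.

[NDRT13] N. Natarajan, I. Dhillon, P. Ravikumar and A. Tewari. Learning with noisy labels. In *NIPS*, 2013.

[OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[RTV04] O. Reingold, L. Trevisan and S. Vadhan. Notions of reducibility between cryptographic primitives. In *TCC*, 2004.

[Ser00] R. Servedio. Computational sample complexity and attribute-efficient learning. *JCSS*, 60(1), 2000.

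[SZ99] M. Saks and S. Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *JCSS*, 58(2), 1999.

[Unr07] D. Unruh. Random oracles and auxiliary input. In *CRYPTO*, 2007.
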